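# A necessary and sufficient condition for convergence of the double inertial Krasnosel'skii–Mann iteration for quasi-nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which parameter sequences make the Krasnosel'skii–Mann iteration with double inertial steps converge weakly for every quasi-nonexpansive mapping $T$ of a real Hilbert space with $I-T$ demiclosed at zero. The parameters need not be monotone, convergent or slowly varying. We assume that the inertial parameters are nonnegative and bounded, the relaxation parameters lie in $(0,1]$ and stay away from $0$, the combined inertia is uniformly less than $1$, and the scheme stays away from the Picard iteration. Convergence then holds if and only if an explicit Jacobi matrix becomes positive semidefinite after a square-summable diagonal is added. In that case the fourth powers of the residuals are summable. Otherwise the iterates tend to infinity for some smooth quasi-nonexpansive mapping of the plane. As applications, we remove the monotonicity hypotheses from known convergence theorems. We also show that the inertial proximal algorithm with inertia $\frac13+cn^{-\rho}$, where $0<c<\frac23$ and $\rho\ge0$, converges for every maximal monotone operator with a zero exactly when $\rho>\frac12$.

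**Keywords:** Fixed point, quasi-nonexpansive mapping, double inertial steps, weak convergence, Jacobi matrix.

**2020 MSC:** 47H05, 47H09, 47J25, 47B36.

## 1. Introduction

Let $H$ be a real Hilbert space, and let $F(T)$ be the set of fixed points of $T:H\to H$. The mapping $T$ is *quasi-nonexpansive* if $F(T)\ne\emptyset$ and
$$\|Tx-p\|\le\|x-p\|,\qquad\forall x\in H,\ p\in F(T).$$
We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$. Every nonexpansive mapping with a fixed point has both properties.

The *Krasnosel'skii–Mann iteration with double inertial steps* goes back to Dong, Cho and Rassias [9]. From $x_0,x_1\in H$ it generates
$$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=x_n+\delta_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\alpha_n)y_n+\alpha_nT_nz_n,\quad n\ge1.\end{cases}\tag{1.1}$$
Here $T_n=T$ unless a family of mappings is specified. We call the parameters *admissible* if $\{x_n\}$ converges weakly to a point of $F(T)$ for every $H$, every quasi-nonexpansive $T$ with $I-T$ demiclosed at zero, and all $x_0,x_1$.

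For $\theta_n=\delta_n$, (1.1) is the inertial iteration of Maingé [15]. With $\alpha_n=\frac12$ it contains the inertial proximal algorithm, whose convergence was proved by Alvarez and Attouch [1] for nondecreasing $\theta_n\le\theta<\frac13$; see also [4]. For $\theta_n=1$ it gives the reflected methods of [13, 14]. Recently, Sunthrayuth, Muangchoo, Nithiarayaphaks and Siramaneerat [19, Theorems 4.5 and 4.6] proved admissibility when the three sequences are nondecreasing and, for some $\epsilon>2$,
$$0\le\delta_n\le\theta_n\le1,\qquad \sup_n\delta_n<1-\sqrt{2/\epsilon},\qquad 0<\alpha\le\alpha_n\le\frac1{1+\epsilon}.\tag{1.2}$$

Conditions that allow non-monotone parameters were obtained by Attouch and Cabot [2], Combettes and Glaudin [6], Maulén, Fierro and Peypouquet [16], and Cortild and Peypouquet [7]. Inertia applied at every second step is treated in [12, 17]. All these conditions are sufficient ones. We know of no published characterization of the admissible sequences.

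We give such a characterization under the following standing assumptions, where
$$\beta_n:=(1-\alpha_n)\delta_n,\qquad a_n:=\beta_n+\alpha_n\theta_n.$$

- **(B1)** $\{\theta_n\}$ and $\{\delta_n\}$ are nonnegative and bounded, and $0<\alpha\le\alpha_n\le1$.
- **(B2)** $a_n\le a<1$ for all $n$.
- **(B3)** $\gamma:=\inf_n\big(\beta_n+|1-\alpha_n(1+\theta_{n+1})|\big)>0$.

All three follow from (1.2). The meaning of (B3) is seen from the identity
$$\alpha_n(z_{n+1}-T_nz_n)=\big(\alpha_n(1+\theta_{n+1})-1\big)(x_{n+1}-x_n)+\beta_n(x_n-x_{n-1}).\tag{1.3}$$
It says that the steps stay away from the Picard step $z_{n+1}=T_nz_n$.

As in [2], put $t_n:=1+a_n+a_na_{n+1}+\cdots$. Further, let
$$k_n:=\frac{1-\alpha_n}{\alpha_n},\qquad c_n:=\beta_n(1+\delta_n)+\alpha_n\theta_n(1+\theta_n).$$
A *test sequence* is a finitely supported real sequence $\xi=(\xi_n)_{n\ge1}$ with $\xi_1=0$. Define
$$Q(\xi):=\sum_{n\ge1}t_{n+1}\big[k_n(\xi_{n+1}-\delta_n\xi_n)^2-c_n\xi_n^2\big].\tag{1.4}$$
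This is the quadratic form of the Jacobi (symmetric tridiagonal) matrix $J$ with entries
$$J_{nn}=t_nk_{n-1}+t_{n+1}(k_n\delta_n^2-c_n),\qquad J_{n,n+1}=-t_{n+1}k_n\delta_n\le0,\qquad n\ge2.$$
Our main result, Theorem 4.4, states that under (B1)–(B3)
$$\text{the parameters are admissible}\iff J+\operatorname{diag}(d)\ge0\ \text{ for some }d\in\ell^2.$$

The usual Lyapunov argument tolerates a defect $d\in\ell^1$. The larger space $\ell^2$ appears because the iteration has an additional dissipation of fourth order in its steps, however the parameters oscillate (Lemma 4.2). For constant coefficients, the link between quadratic Lyapunov functions and planar linear test problems is classical in numerical analysis [5, 8]. Our Lyapunov function is built with the available storage construction of Willems [20].

The result has two limits. First, (B2) excludes accelerated schedules with $a_n\to1$, such as the Fast KM schedule discussed in [21]. Second, the general necessity statement concerns quasi-nonexpansive mappings, or sequences of nonexpansive mappings. For a single nonexpansive mapping the criterion is sufficient, and we prove converses only for constant parameters (Corollary 5.3) and for a class of inertial proximal schemes (Theorem 5.5).

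Section 2 collects some lemmas. Section 3 derives an energy identity and examines it on rotations. The main theorem is proved in Section 4. Applications are given in Section 5 and examples in Section 6.

## 2. Preliminaries

We write $x^\pm=\max\{\pm x,0\}$, and $\|\cdot\|_2$, $\|\cdot\|_4$ for the norms of $\ell^2$, $\ell^4$. Constants denoted by $C$ or implied by $O(\cdot)$ depend only on the parameter sequences and may change from line to line.

**Lemma 2.1** ([18]). *Let $\emptyset\ne F\subset H$. If $\lim_n\|x_n-p\|$ exists for each $p\in F$ and all weak cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

**Lemma 2.2.** *Let $(r_{ij})$ be a positive semidefinite real $2\times2$ matrix, and let $P(v,v')=r_{11}\|v\|^2+2r_{12}\langle v,v'\rangle+r_{22}\|v'\|^2$ for $v,v'\in H$. Then $P\ge0$ and*
$$\|r_{11}v+r_{12}v'\|^2\le r_{11}P(v,v'),\qquad\|r_{12}v+r_{22}v'\|^2\le r_{22}P(v,v').$$

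*Proof.* Expand the squares and use $r_{12}^2\le r_{11}r_{22}$. □

**Lemma 2.3.** *Let $0\le b<1$ and $X_n,Y_n\ge0$. If $X_{n+1}\le bX_n+Y_n$ for $m\le n<N$, then $\|X\|_j\le(X_m+\|Y\|_j)/(1-b)$ for $j=2,4$. If instead $X_n\le bX_{n+1}+Y_n$, the same bound holds with $X_N$ in place of $X_m$.*

*Proof.* The triangle inequality gives $\|X\|_j\le X_m+b\|X\|_j+\|Y\|_j$. For the second claim, reverse the order of the indices. □

We also use two standard facts [3]. Every monotone subset of $H\times H$ is contained in the graph of a maximal monotone operator. For a maximal monotone $A$, the mapping $2(I+A)^{-1}-I$ is nonexpansive on $H$, and its fixed points are the zeros of $A$.

## 3. Motivation from dynamical systems

In this section only (B1) and (B2) are needed. Put $s_n:=t_n-1=a_nt_{n+1}$ and $\lambda_n:=\alpha_nt_{n+1}$. Then
$$1\le t_n\le\frac1{1-a},\qquad \frac{s_n}{t_n}\le a,\qquad\lambda_n\ge\alpha.$$
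Write
$$v_n:=x_n-x_{n-1},\qquad f_n:=T_nz_n,\qquad u_n:=f_n-z_n.$$
Then (1.1) becomes $v_{n+1}=a_nv_n+\alpha_nu_n$, the motion of a particle with friction under the force $u_n$. If the force were switched off at time $n$, the particle would come to rest at
$$w_n:=x_n+s_nv_n=x_{n-1}+t_nv_n.$$
This point satisfies
$$w_{n+1}=w_n+\lambda_nu_n,\qquad z_n-w_n=(\theta_n-s_n)v_n.\tag{3.1}$$

For vectors or scalars $v,v'$ define
$$q_n(v,v'):=\lambda_n(1-\lambda_n)\|u\|^2+2\lambda_n(\theta_n-s_n)\langle v,u\rangle,\qquad u=\frac{v'-a_nv}{\alpha_n}.\tag{3.2}$$

**Lemma 3.1.** *For every $p\in H$,*
$$\|w_{n+1}-p\|^2=\|w_n-p\|^2-\lambda_n\big(\|z_n-p\|^2-\|f_n-p\|^2\big)-q_n(v_n,v_{n+1}).\tag{3.3}$$
*Moreover, $Q(\xi)=\sum_nq_n(\xi_n,\xi_{n+1})$ for every test sequence.*

*Proof.* Identity (3.3) follows from (3.1) and $2\langle z_n-p,u_n\rangle=\|f_n-p\|^2-\|z_n-p\|^2-\|u_n\|^2$.

Since $a_n/\alpha_n=k_n\delta_n+\theta_n$, the coefficients of $\|v'\|^2$, $\langle v,v'\rangle$ and $\|v\|^2$ in (3.2) are
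$$t_{n+1}(k_n-s_{n+1}),\qquad-2t_{n+1}k_n\delta_n,\qquad s_n(k_n\delta_n-\theta_n+s_n).$$
Also $k_n\delta_n^2-c_n=a_n(k_n\delta_n-\theta_n-1)$. Hence
$$q_n(v,v')=t_{n+1}\big[k_n\|v'-\delta_nv\|^2-c_n\|v\|^2\big]+s_nt_n\|v\|^2-s_{n+1}t_{n+1}\|v'\|^2.\tag{3.4}$$
The last two terms telescope. □

Thus $Q$ measures the energy removed by the scheme itself. We next show that rotations of $\mathbb C=\mathbb R^2$ realize any small velocity profile $\xi$, with an energy error of fourth order. Fix $r\in(0,1)$ with $r^3>a$.

**Lemma 3.2.** *There is $\eta_*>0$ with the following property. Suppose that real sequences $\xi_n,\eta_n,\varphi_n$ satisfy*
$$|\xi_n|+|\xi_{n+1}|\le\eta_n\le\eta_*,\qquad\eta_{n+1}\ge r\eta_n,\qquad\Big|\varphi_n-\frac{\xi_{n+1}-a_n\xi_n}{\alpha_n}\Big|\le\eta_n^3.$$
*Apply (1.1) to $T_nz=e^{i\varphi_n}z$, with starting points chosen so that $w_1=1$ and $v_1=i\xi_1$. Then $w_n\ne0$, $|x_n|,|z_n|\ge|w_n|/2$, and*
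$$\frac{v_n}{w_n}=i\xi_n+O(\eta_n^2),\qquad\log\frac{|w_{n+1}|^2}{|w_n|^2}=-q_n(\xi_n,\xi_{n+1})+O(\eta_n^4).\tag{3.5}$$

*Proof.* Write $\psi_n=v_n/w_n=X_n+i(\xi_n+Y_n)$. We prove by induction that $w_n\neq0$ and
$$|X_n|\le K_1\eta_n^2,\qquad|Y_n|\le K_2\eta_n^3.\tag{3.6}$$
The constants $K_1,K_2\ge1$ are chosen below. Afterwards $\eta_*$ is taken small, with $K_1\eta_*\le1$ and $K_2\eta_*^2\le1$. The implied constants in the induction step are then independent of $K_1,K_2$.

Assume (3.6), and put $\chi=u_n/w_n=(e^{i\varphi_n}-1)\big(1+(\theta_n-s_n)\psi_n\big)$. Then
$$\operatorname{Re}\chi=O(\eta_n^2),\qquad\operatorname{Im}\chi=\frac{\xi_{n+1}-a_n\xi_n}{\alpha_n}+O(K_1\eta_n^3).$$
Therefore $\hat\psi:=v_{n+1}/w_n=a_n\psi_n+\alpha_n\chi$ satisfies
$$\operatorname{Re}\hat\psi=a_nX_n+O(\eta_n^2),\qquad\operatorname{Im}\hat\psi=\xi_{n+1}+a_nY_n+O(K_1\eta_n^3).\tag{3.7}$$
The number $w_{n+1}/w_n=1+\lambda_n\chi$ is nonzero. Its reciprocal has real part $1+O(\eta_n^2)$ and imaginary part $O(\eta_n)$. So (3.7) also holds for $\psi_{n+1}=\hat\psi/(1+\lambda_n\chi)$, and
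$$|X_{n+1}|\le(aK_1+C)\eta_n^2,\qquad|Y_{n+1}|\le(aK_2+CK_1)\eta_n^3.$$
The induction closes if $aK_1+C\le r^2K_1$ and $aK_2+CK_1\le r^3K_2$, which can be arranged.

Rotations preserve norms, so (3.3) with $p=0$ gives $|w_{n+1}/w_n|^2=1-q_n(\psi_n,\hat\psi)$. In $q_n(\psi_n,\hat\psi)$ the real parts contribute $O(\eta_n^4)$, and the imaginary parts contribute $q_n(\xi_n,\xi_{n+1})+O(\eta_n^4)$. Taking logarithms proves (3.5). Finally, $x_n/w_n$ and $z_n/w_n$ are both $1+O(\eta_*)$. □

## 4. Main result

We first turn the condition on $J$ into a one-step inequality.

**Lemma 4.1.** *Under* (B1) *and* (B2) *the following are equivalent.*

(a) *There is $C_0\ge0$ such that $Q(\xi)\ge-C_0\|\xi\|_4^2$ for all test sequences.*

(b) *There is a nonnegative $d\in\ell^2$ such that $Q(\xi)+\sum_nd_n\xi_n^2\ge0$ for all test sequences.*

*If they hold, there are a bounded sequence $\kappa_n\ge0$ and a nonnegative $e\in\ell^2$ such that, for $n\ge2$ and $v,v'\in H$,*
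$$P_n(v,v'):=q_n(v,v')+\kappa_n\|v\|^2-(\kappa_{n+1}-e_n)\|v'\|^2\ge0.\tag{4.1}$$

*Proof.* The Cauchy–Schwarz inequality shows that (b) implies (a).

Assume (a). Let $\xi$ minimize $Q(\xi)+\frac12\|\xi\|_4^4$ among sequences supported in $\{2,\dots,N\}$. The minimum is at most $0$, so $\|\xi\|_4^2\le2C_0$. For $\zeta$ supported in the same set and $\varepsilon>0$, put $\xi^\varepsilon_n=(\xi_n^2+\varepsilon\zeta_n^2)^{1/2}$. Since $\xi_n^\varepsilon\xi_{n+1}^\varepsilon\ge\xi_n\xi_{n+1}+\varepsilon\zeta_n\zeta_{n+1}$ and $J_{n,n+1}\le0$, we have
$$Q(\xi^\varepsilon)\le Q(\xi)+\varepsilon Q(\zeta).$$
Using minimality and letting $\varepsilon\downarrow0$, we obtain $Q(\zeta)+\sum_n\xi_n^2\zeta_n^2\ge0$. The sequences $(\xi_n^2)$ obtained for different $N$ are bounded in $\ell^2$. Any weak cluster point $d$ as $N\to\infty$ satisfies (b).

Now assume (b). For $n\ge2$ define
$$F_n:=\inf\Big\{\sum_{j\ge n}\big(q_j(\xi_j,\xi_{j+1})+d_j\xi_j^2\big):\ (\xi_j)_{j\ge n}\text{ finitely supported},\ \xi_n=1\Big\}.$$
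Extending $\xi$ by zero to the left and using (b), we get $F_n\ge-q_{n-1}(0,1)\ge-C$. Next, $q_j(x,a_jx)=0$ for all $x$. Truncations of the sequence $\xi_{j+1}=a_j\xi_j$ therefore give
$$F_n\le d_n':=\sum_{j\ge0}a^{2j}d_{n+j}.$$
Note that $d'\in\ell^2$ and $d'_n\ge d_n$. By definition and homogeneity,
$$F_nx^2\le q_n(x,y)+d_nx^2+F_{n+1}y^2$$
for nonzero real $x,y$, and by continuity for all real $x,y$. Hence (4.1) holds for scalars with $\kappa_n=d'_n-F_n$ and $e_n=d'_{n+1}$. It holds for vectors by Lemma 2.2. □

Suppose now that (4.1) holds and that $\|T_nx\|\le\|x\|$ for all $n$ and $x$. Put
$$E_n:=\|w_n\|^2+\kappa_n\|v_n\|^2,\qquad D_n:=\lambda_n\big(\|z_n\|^2-\|f_n\|^2\big)+P_n(v_n,v_{n+1}).$$
Both terms of $D_n$ are nonnegative, and (3.3) becomes
$$E_{n+1}+D_n=E_n+e_n\|v_{n+1}\|^2.\tag{4.2}$$
The form $P_n$ may be singular, so $D_n$ need not control $\|v_n\|^2$. The next lemma shows that the sum of the $D_n$ nevertheless controls the sum of the $\|v_n\|^4$.

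**Lemma 4.2.** *Assume* (B1)–(B3), (4.1), *and $\|T_nx\|\le\|x\|$ for all $n,x$. For $2\le m<N$ put*
$$M:=\max_{m-1\le n\le N+1}\|x_n\|,\qquad S:=\sum_{n=m}^ND_n.$$
*Then, with $C$ independent of $m$ and $N$,*
$$\Big(\sum_{n=m}^{N+1}\|v_n\|^4\Big)^{1/2}\le C\big(M^2+M\sqrt S\big).$$

*Proof.* Call a real sequence indexed by $m<n<N$ *small* if its $\ell^2$ norm is at most $C(M^2+M\sqrt S)$. We write $\approx$, $\lesssim$, $\gtrsim$ for relations that hold up to an additive small sequence. Every vector below is $O(M)$ and every quadratic quantity is $O(M^2)$. Consequently, shifts of the index by one and the endpoint terms in Lemma 2.3 do not affect smallness. We must show that $\|v_n\|^2$ is small.

The sequences $M\sqrt{D_n}$ and $M^2e_n$ are small, and so is $D_n\le CM\sqrt{D_n}$. Thus
$$E_{n+1}\approx E_n,\qquad\|f_n\|^2\approx\|z_n\|^2.\tag{4.3}$$
Put $\nu_n=t_{n+1}\beta_n$, so that $\lambda_n\theta_n+\nu_n=s_n$. By (3.1), $f_n-w_{n+1}=(1-\lambda_n)u_n+(\theta_n-s_n)v_n$. Differentiating (3.2), we find that at $(v_n,v_{n+1})$
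$$\tfrac12\nabla_{v'}P_n=t_{n+1}(f_n-w_{n+1})-(\kappa_{n+1}-e_n)v_{n+1},$$
$$\tfrac12\nabla_vP_n=\kappa_nv_n-\lambda_n\theta_n(z_n-w_n)-\nu_n(f_n-w_n).$$
Both vectors are $O(\sqrt{D_n})$ by Lemma 2.2. Hence
$$t_n(f_{n-1}-w_n)=\kappa_nv_n+\rho_n,\tag{4.4}$$
$$\lambda_n\theta_n(z_n-w_n)+\nu_n(f_n-w_n)=\kappa_nv_n+\rho_n',\tag{4.5}$$
where $M\|\rho_n\|$ and $M\|\rho'_n\|$ are small. Define
$$G_n:=E_n-\|x_n\|^2,\qquad\Gamma_n:=E_n-\|z_n\|^2,\qquad W_n:=\lambda_n\theta_n\|z_n-w_n\|^2+\nu_n\|f_n-w_n\|^2.$$

*Step 1: $G_n^-$ is small.* From $x_n=w_n-s_nv_n$ and $x_{n-1}=w_n-t_nv_n$ we get
$$t_nG_n=s_n\big(E_n-\|x_{n-1}\|^2\big)+(\kappa_n+s_nt_n)\|v_n\|^2\gtrsim s_nG_{n-1}.$$
So $G_n^-\lesssim aG_{n-1}^-$, and Lemma 2.3 applies.

*Step 2: $\Gamma_n^+$ is small.* By (4.3) and (4.4),
$$\Gamma_{n-1}\approx E_n-\Big\|w_n+\frac{\kappa_n}{t_n}v_n\Big\|^2=-\frac{\kappa_n}{t_n^2}\big(E_n-\|w_n-t_nv_n\|^2\big)\approx-\frac{\kappa_n}{t_n^2}G_{n-1}.$$
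Since $0\le\kappa_n\le C$, the claim follows from Step 1.

*Step 3: $W_n$ and $\|f_{n-1}-w_n\|^2$ are small.* By (4.4), (4.5) and the Cauchy–Schwarz inequality,
$$t_n^2\|f_{n-1}-w_n\|^2\lesssim s_nW_n.\tag{4.6}$$
Take the inner products of (4.4) and (4.5) with $2w_n$. Use $2\langle y-w_n,w_n\rangle=\|y\|^2-\|w_n\|^2-\|y-w_n\|^2$, together with $\|w_n\|^2=E_n-\kappa_n\|v_n\|^2$ and (4.3). This gives
$$t_n\big(\kappa_n\|v_n\|^2-\Gamma_{n-1}-\|f_{n-1}-w_n\|^2\big)\approx s_n\big(\kappa_n\|v_n\|^2-\Gamma_n\big)-W_n.$$
Since $t_n-s_n=1$, (4.6) yields
$$t_n\Gamma_{n-1}-s_n\Gamma_n\gtrsim\kappa_n\|v_n\|^2+\frac{W_n}{t_n}\ge0.\tag{4.7}$$
Thus $\Gamma_{n-1}^-\lesssim a\Gamma_n^-$, and $\Gamma_n^-$ is small by the reversed form of Lemma 2.3. With Step 2, $\Gamma_n$ is small. The claim now follows from (4.7) and (4.6).

*Step 4: $\|v_n\|^2$ is small.* Since $\lambda_nu_n=(f_n-w_n)-(f_n-w_{n+1})$, Step 3 shows that $\nu_n\|u_n\|^2$ is small. So is
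$$s_n\|z_n-w_n\|^2\le2W_n+2\nu_n\|u_n\|^2.$$
Define $g_n\ge0$ by
$$g_n^2:=\beta_n\|u_n\|^2+\|f_n-w_{n+1}\|^2+s_{n+1}\|z_{n+1}-w_{n+1}\|^2.$$
Then $g_n^2$ is small. Both $\theta_n$ and $s_n$ lie in $[0,s_n/\alpha]$, so $\|z_n-w_n\|\le s_n\|v_n\|/\alpha$. Considering separately the cases $s_{n+1}\le\alpha\gamma/8$ and $s_{n+1}>\alpha\gamma/8$, we obtain
$$\|z_{n+1}-w_{n+1}\|\le\tfrac\gamma8\|v_{n+1}\|+Cg_n.\tag{4.8}$$

If $\beta_n\ge\gamma/8$, then $\|v_{n+1}\|\le a\|v_n\|+\|u_n\|\le a\|v_n\|+Cg_n$. If $\beta_n<\gamma/8$, then (B3), (1.3) and (4.8) give
$$\tfrac{7\gamma}8\|v_{n+1}\|\le\tfrac\gamma8\|v_n\|+\|z_{n+1}-f_n\|\le\tfrac\gamma8\|v_n\|+\tfrac\gamma8\|v_{n+1}\|+Cg_n.$$
In both cases $\|v_{n+1}\|\le b\|v_n\|+Cg_n$ with $b=\max\{a,\frac16\}$. By convexity, $\|v_{n+1}\|^2\le b\|v_n\|^2+Cg_n^2$. Lemma 2.3 completes the proof. □

**Theorem 4.3.** *Assume* (B1)–(B3) *and the equivalent conditions of Lemma 4.1. Let $T_n:H\to H$ be quasi-nonexpansive mappings with a common fixed point $p$. Then $\lim_n\|x_n-p\|$ exists and is finite, and*
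$$\sum_{n\ge1}\big(\|x_{n+1}-x_n\|^4+\|z_n-T_nz_n\|^4\big)\le C\big(\|x_0-p\|+\|x_1-p\|\big)^4.\tag{4.9}$$

*Proof.* Translate so that $p=0$. Let $\varepsilon_m=(\sum_{n\ge m}e_n^2)^{1/2}$, and let $M,S$ be as in Lemma 4.2. By (4.2), the Cauchy–Schwarz inequality and Lemma 4.2, both $S$ and $\max_{m\le n\le N+1}E_n$ are at most
$$E_m+C\varepsilon_m(M^2+S).$$
The point $x_n=(w_n+s_nx_{n-1})/t_n$ is a convex combination of $w_n$ and $x_{n-1}$. Hence $M^2\le\|x_{m-1}\|^2+\max_{m\le n\le N+1}E_n$, and
$$M^2+S\le\|x_{m-1}\|^2+2E_m+2C\varepsilon_m(M^2+S).$$
Fix $m$ with $2C\varepsilon_m\le\frac12$. This choice depends only on the parameters. Each of the first $m$ steps enlarges the maximum norm of the iterates by at most a constant factor. Therefore, for all $N$,
$$M^2+S\le2\|x_{m-1}\|^2+4E_m\le C(\|x_0\|+\|x_1\|)^2.$$
So $\{x_n\}$ is bounded. Lemma 4.2 and $\alpha_nu_n=v_{n+1}-a_nv_n$ give (4.9).

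It follows that $\sum_ne_n\|v_{n+1}\|^2<\infty$, so $E_n$ converges by (4.2). Since $v_n\to0$, we have $E_n-\|x_n\|^2\to0$. □

**Theorem 4.4.** *Assume* (B1)–(B3). *The following statements are equivalent.*

(i) *The parameters are admissible.*

(ii) *The iterates (1.1) are bounded for every $C^\infty$ quasi-nonexpansive $T:\mathbb R^2\to\mathbb R^2$ and all starting points.*

(iii) *The iterates (1.1) are bounded for every sequence $\{T_n\}$ of rotations of $\mathbb R^2$ about the origin and all starting points.*

(iv) *There is $C_0\ge0$ such that $Q(\xi)\ge-C_0\|\xi\|_4^2$ for all test sequences.*

(v) *$J+\operatorname{diag}(d)$ is positive semidefinite for some $d\in\ell^2$.*

*If they fail, there are a $C^\infty$ quasi-nonexpansive $T:\mathbb R^2\to\mathbb R^2$ with $F(T)=\{0\}$ and starting points for which $\|x_n\|\to\infty$.*

*Proof.* In (v) we may replace $d$ by $|d|$, so (iv) and (v) are equivalent by Lemma 4.1. Suppose they hold. Theorem 4.3 gives (iii). For a single $T$ it also gives $z_n-x_n\to0$ and $z_n-Tz_n\to0$. By demiclosedness, every weak cluster point of $\{x_n\}$ lies in $F(T)$, and Lemma 2.1 gives (i). Clearly (i) implies (ii).

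Suppose that (iv) fails. We show that (ii) and (iii) fail.

*Construction of a velocity profile.* Let $N\ge1$ and $0<\varepsilon\le1$. The form $Q$ is unbounded below on test sequences with $\|\xi\|_4=\varepsilon$. Setting the first $N$ entries of such a sequence to zero changes $Q$ by at most $CN\varepsilon^2$. So there is a test sequence $\xi$ supported in $(N,\infty)$ with $\|\xi\|_4\le\varepsilon$ and $Q(\xi)\le-1$.

Replace $\xi$ by one of its tails $\xi\mathbf 1_{(l,\infty)}$ with the least value of $Q$. Then $Q(\xi\mathbf 1_{(l,\infty)})\ge Q(\xi)$ for every $l$. Since
$$\sum_{n<l}q_n(\xi_n,\xi_{n+1})=Q(\xi)-Q(\xi\mathbf 1_{(l,\infty)})+q_l(0,\xi_{l+1})-q_l(\xi_l,\xi_{l+1}),$$
all these partial sums are at most $C\varepsilon^2$.

Choose such blocks with $\varepsilon=2^{-j}\varepsilon_0$, $j\ge1$, with successive supports separated by zeros, and let $\xi$ now denote their sum. Then
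$$\|\xi\|_4\le\varepsilon_0,\qquad\sum_{n<l}q_n(\xi_n,\xi_{n+1})\to-\infty\quad(l\to\infty).$$
Put $\eta_0=\varepsilon_0$ and $\eta_n=r\eta_{n-1}+|\xi_n|+|\xi_{n+1}|>0$. Lemma 2.3 gives $\|\eta\|_4\le C\varepsilon_0$, so Lemma 3.2 applies when $\varepsilon_0$ is small. By (3.5), $|w_n|\to\infty$ for every permitted choice of angles. Hence $|x_n|\to\infty$ and $|z_n|\to\infty$, and (iii) fails.

*Passage to a single mapping.* Each $\varphi_n$ may be chosen in an interval of positive length. The point $z_{n+1}$ equals $\alpha_n(1+\theta_{n+1})e^{i\varphi_n}z_n$ plus terms independent of $\varphi_n$, and $z_n\ne0$. So we can choose the angles successively with $e^{i\varphi_n}\ne1$ and all $z_n$ distinct.

Since $|z_n|\to\infty$, there are smooth functions $\phi_n:\mathbb C\to[0,1]$ with $\phi_n(z_n)=1$ whose supports are disjoint and locally finite. Define
$$Tz:=\Big(\sum_ne^{i\varphi_n}\phi_n(z)\Big)z.$$
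The factor in parentheses has modulus at most $1$ and never equals $1$. Thus $T$ is smooth and quasi-nonexpansive, with $F(T)=\{0\}$. As $Tz_n=e^{i\varphi_n}z_n$, it generates the same iterates. So (ii) fails. □

**Remark 4.5.**

1. Assumption (B3) cannot be omitted. For $\alpha_n=1$ and $\theta_n=\delta_n=0$ we have $J=0$, but the iteration does not converge for $T=-I$. The proof of necessity did not use (B3).
2. The exponent $4$ in (4.9) cannot be lowered. Take $\alpha_n=\frac12$ and $\theta_n=\delta_n=\frac13$. Then $q_n(x,y)=\frac12(y-x)^2+\frac14(y^2-x^2)$, so $J\ge0$. Apply Lemma 3.2 with $\xi_n=(n+n_0)^{-1/4}/\log(n+n_0)$, $\eta_n=2\xi_n$ and $n_0$ large. Then $\inf_n|w_n|>0$, so $\sum_n|v_n|^j=\infty$ for $0<j<4$.
3. By Theorem 4.3 and Lemma 2.1, admissible parameters also give weak convergence for a family $\{T_n\}$ with a common fixed point, provided that weak cluster points of bounded sequences with $z_n-T_nz_n\to0$ are common fixed points. This covers the countable families in [19, Theorem 5.3]. The same argument covers the semigroups in [19, Theorem 5.6].

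## 5. Some applications

### 5.1. Arbitrary parameters in a fixed range

**Lemma 5.1.** *Assume* (B1) *and* (B2). *Suppose that for some $K>0$ and all $n$,*
$$k_n(1-\delta_n)\ge K,\qquad K\alpha_n(\delta_n-\theta_n)+c_n\le K(1-a).$$
*Then $J\ge0$.*

*Proof.* We have $\delta_n<1$, and convexity gives $y^2\le\delta_nx^2+(y-\delta_nx)^2/(1-\delta_n)$. Hence $k_n(y-\delta_nx)^2\ge K(y^2-\delta_nx^2)$. Using $t_n=1+a_nt_{n+1}$, we obtain
$$Q(\xi)\ge\sum_n\Big[K-t_{n+1}\big(K\alpha_n(\delta_n-\theta_n)+c_n\big)\Big]\xi_n^2.$$
Each bracket is nonnegative because $t_{n+1}\le1/(1-a)$. □

**Theorem 5.2.** *Let $\alpha>0$. Arbitrary sequences in either of the following ranges are admissible.*

(a) *$0\le\theta_n\le1$, $\ 0\le\delta_n\le1-\sqrt{2/\epsilon}$ and $\alpha\le\alpha_n\le\dfrac1{1+\epsilon}$, where $\epsilon\ge2$.*

(b) *$0\le\theta_n=\delta_n\le\theta$ and $\alpha\le\alpha_n\le\dfrac{(1-\theta)^2}{1-\theta+2\theta^2}$, where $0<\theta<1$.*

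*Proof.* In both cases $\sup_n\alpha_n(1+\theta_{n+1})<1$, so (B3) holds. We verify the hypotheses of Lemma 5.1.

(a) Put $\delta=1-\sqrt{2/\epsilon}$, $\bar\alpha=1/(1+\epsilon)$ and $a=(1-\bar\alpha)\delta+\bar\alpha$. Let $K=\epsilon(1-\delta)=2/(1-\delta)\ge2$. Then $k_n(1-\delta_n)\ge K$. Since $c_n\le2a_n$,
$$K\alpha_n(\delta_n-\theta_n)+c_n\le\delta_n\big(2+(K-2)\alpha_n\big)\le(1-\bar\alpha)\delta(3-\delta)\le2(1-\bar\alpha)=K(1-a).$$

(b) Here $k_n\ge\theta(1+\theta)/(1-\theta)^2$ and $c_n\le\theta(1+\theta)$. Take $a=\theta$ and $K=\theta(1+\theta)/(1-\theta)$. □

Part (a) shows that the three monotonicity hypotheses in [19], and the hypothesis $\theta_n\ge\delta_n$, can all be deleted. The bound in (b) is the known bound for constant parameters [2, 16]. Within either range the parameters may be chosen adaptively, since the theorem applies to whichever sequence results.

### 5.2. Periodic and slowly varying parameters

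**Corollary 5.3.** *Assume* (B1)–(B3), *and let the parameters have period $L$. They are admissible if and only if*
$$\sum_{n=1}^Lt_{n+1}\big[k_n(\xi_{n+1}-\delta_n\xi_n)^2-c_n\xi_n^2\big]\ge0\quad\text{for all real }\xi\text{ with }\xi_{L+1}=\xi_1.\tag{5.1}$$
*For constant parameters this reads $k(1-\delta)^2\ge c$. If that inequality fails, the iterates tend to infinity for a single plane rotation and suitable starting points.*

*Proof.* If (5.1) fails for some $\xi$, extend $\xi$ periodically and truncate it to $l$ periods. Then $Q$ is a negative multiple of $l$ up to $O(1)$, whereas $\|\xi\|_4^2=O(\sqrt l)$. So condition (iv) of Theorem 4.4 fails.

Conversely, given a test sequence $\xi$, put $\bar\xi_j=(\sum_{n\equiv j\ (\mathrm{mod}\ L)}\xi_n^2)^{1/2}$. By the Cauchy–Schwarz inequality and $J_{n,n+1}\le0$, $Q(\xi)$ is at least the value of the sum in (5.1) at $\bar\xi$. Hence (5.1) implies $J\ge0$.

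For the last claim, apply Lemma 3.2 with a small constant $\xi_n=\xi>0$, $\eta_n=2\xi$ and a constant angle. By (3.4), $q_n(\xi,\xi)$ is a negative multiple of $\xi^2$. □

**Corollary 5.4.** *Assume* (B1)–(B3). *Suppose that the increments of the three parameter sequences are square-summable and that*
$$\sum_n\Big(\big[c_n-k_n(1-\delta_n)^2\big]^+\Big)^2<\infty.$$
*Then the parameters are admissible.*

*Proof.* Put $K_n=t_{n+1}k_n(1-\delta_n)$. The identity $(y-\delta x)^2=(1-\delta)(y^2-\delta x^2)+\delta(y-x)^2$ gives
$$Q(\xi)\ge\sum_{n\ge2}\Big[K_{n-1}-K_n+t_{n+1}\big(k_n(1-\delta_n)^2-c_n\big)\Big]\xi_n^2.$$
Since $|t_n-t_{n+1}|\le a|t_{n+1}-t_{n+2}|+C|a_n-a_{n+1}|$, Lemma 2.3 shows that $\{t_n\}$ has square-summable increments. So does $\{K_n\}$. The negative parts of the brackets therefore form a sequence in $\ell^2$. □

### 5.3. Monotone inclusion problems

Let $A$ be maximal monotone. With $T=2(I+A)^{-1}-I$, $\alpha_n=\frac12$ and $\delta_n=\theta_n$, (1.1) is the inertial proximal algorithm
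$$x_{n+1}=(I+A)^{-1}\big(x_n+\theta_n(x_n-x_{n-1})\big).\tag{5.2}$$
If $0\le\theta_n\le\theta<1$, then (B1)–(B3) hold and
$$Q(\xi)=\sum_n\big(\xi_n^2-2s_n\xi_n\xi_{n+1}\big).\tag{5.3}$$

We show that the square-summable tolerance is sharp here even for a single operator. As in the counterexamples to strong convergence in [10, 11], the orbit we construct keeps turning into new directions.

**Theorem 5.5.** *Let $0\le\theta_n\le\theta<1$.*

(a) *If $\sum_n\big((\theta_n-\frac13)^+\big)^2<\infty$, then (5.2) converges weakly to a zero of $A$ for every maximal monotone $A$ with a zero and all starting points.*

(b) *Suppose that $\theta_n\ge\frac13+\varepsilon_n$, where $\varepsilon_n>0$ is nonincreasing, $\varepsilon_{n+1}/\varepsilon_n\to1$ and $\sum_n\varepsilon_n^2=\infty$. Then there are a maximal monotone $A$ on $\ell^2$ with $0\in A0$ and starting points for which $\|x_n\|\to\infty$.*

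*Proof.* (a) We have $s_n-\frac12=\theta_n(s_{n+1}-\frac12)+\frac32(\theta_n-\frac13)$. By Lemma 2.3, $(s_n-\frac12)^+\in\ell^2$. By (5.3),
$$Q(\xi)\ge-\sum_n(s_n-\tfrac12)^+(\xi_n^2+\xi_{n+1}^2),$$
so Theorem 4.4 applies.

(b) The function $\operatorname{sech}$ has a positive Fourier transform. So there is a curve $\Psi:\mathbb R\to\ell^2$ with $\langle\Psi(\tau),\Psi(\tau')\rangle=\operatorname{sech}(\tau-\tau')$. We construct the orbit on the cone over this curve.

Put $\mu_n=\eta\sqrt{\varepsilon_n}$ and $\mu_0=\mu_1$, where $\eta>0$ will be small. All constants below may depend on $\{\varepsilon_n\}$ but not on $\eta$.

*Step 1: the orbit.* Start with $h_0=\mu_1/(1-\theta)<1$ and $\omega_0=1-h_0^2/2$. For $n\ge1$ define $h_n,\omega_n,b_n,\tilde\theta_n$ by
$$\frac1{\omega_n}=1+\theta_n-\frac{\theta_n\omega_{n-1}}{1+h_nh_{n-1}},\qquad b_n=\frac{\theta_n\omega_n\omega_{n-1}}{1+h_nh_{n-1}},\qquad\tilde\theta_n=\frac{b_n(1-h_n^2)}{1+h_nh_{n-1}},\tag{5.4}$$
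$$h_n=\mu_n+\tilde\theta_nh_{n-1}.\tag{5.5}$$
For any trial value $h_n\in[0,1)$, (5.4) gives $0<\omega_n\le1$ and $0\le\tilde\theta_n\le\theta$. By the intermediate value theorem, (5.5) has a solution with $\mu_n\le h_n\le\mu_n+\theta h_{n-1}\le h_0$.

Put $\hat h_n=(h_n+h_{n-1})/(1+h_nh_{n-1})$. Then (5.4) and (5.5) give
$$(1+\theta_n)\omega_n=1+b_n,\qquad(1+b_n)h_n-b_n\hat h_n=\mu_n.\tag{5.6}$$
Define $x_n=\varrho_n\Psi(\tau_n)$, where $\tau_0=0$, $\varrho_0=1$ and
$$\tanh(\tau_{n+1}-\tau_n)=h_n,\qquad\frac{\varrho_{n+1}}{\varrho_n}=\frac{\sqrt{1-h_n^2}}{\omega_n}.$$

*Step 2: estimates.* By (5.4),
$$1-\omega_n=\frac{\theta_n\omega_n(1-\omega_{n-1}+h_nh_{n-1})}{1+h_nh_{n-1}}\le\theta(1-\omega_{n-1}+h_nh_{n-1}).\tag{5.7}$$
Since $\mu_{n-1}/\mu_n\to1$ and $\theta<1$, (5.5) and (5.7) show that $h_n,h_{n-1}$ are $O(\mu_n)$ and that $1-\omega_n,1-\omega_{n-1}$ are $O(\mu_n^2)$. Hence $b_n$ and $\tilde\theta_n$ are both $\theta_n+O(\mu_n^2)$. For small $\eta$ this gives $\tilde\theta_n\ge\frac13+\frac{\varepsilon_n}2$.

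The sequence $l_n=\mu_n/(\frac23-\frac{\varepsilon_n}2)$ is nonincreasing, and $h_0\ge l_1$. Induction in (5.5) yields
$$\min\{h_{n-1},h_n\}\ge l_n\ge(\tfrac32+\varepsilon_n)\mu_n.$$
For small $\eta$ we can therefore write $h_n=\frac32\mu_n+X_n$ and $\hat h_n=3\mu_n+Y_n$, with $X_n\ge\varepsilon_n\mu_n$ and $Y_n\ge0$. Put
$$g_n:=h_n\hat h_n-(h_n+\hat h_n)\mu_n=2\mu_nX_n+\tfrac12\mu_nY_n+X_nY_n.$$
Then
$$g_n\ge2\varepsilon_n\mu_n^2=2\eta^{-2}\mu_n^4,\qquad0\le h_n\hat h_n-\tfrac92\mu_n^2\le3g_n.\tag{5.8}$$

*Step 3: monotonicity.* Let $\zeta_n=(1+\theta_n)x_n-\theta_nx_{n-1}-x_{n+1}$. For $\tau\in\mathbb R$ and $y=\tanh\tau$, the addition formula for $\cosh$ and (5.6) give
$$\frac{\langle\zeta_n,\Psi(\tau_{n+1}+\tau)\rangle}{\varrho_{n+1}\operatorname{sech}\tau}=\frac{1+b_n}{1+h_ny}-\frac{b_n}{1+\hat h_ny}-1=-yR_n(y),$$
where
$$R_n(y)=\frac{\mu_n+h_n\hat h_ny}{(1+h_ny)(1+\hat h_ny)}=\mu_n+\frac{y\,(g_n-\mu_nh_n\hat h_ny)}{(1+h_ny)(1+\hat h_ny)}.$$
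In particular, $\langle\zeta_n,x_{n+1}\rangle=0$. By (5.8), uniformly for $|y|\le1$,
$$R_n(y)=\mu_n-\tfrac92\mu_n^3y^2+y\big(g_n+O(\mu_ng_n+\mu_n^4)\big),$$
and the last parenthesis is positive for small $\eta$. The function $\mu\mapsto\mu-\frac92\mu^3y^2$ is increasing for small $\mu$. So for $m>n$ and $0\le y\le1$,
$$R_n(y)\ge\mu_n-\tfrac92\mu_n^3y^2\ge\mu_m-\tfrac92\mu_m^3y^2\ge R_m(-y).$$
Taking $\tau=\tau_{m+1}-\tau_{n+1}>0$, we obtain
$$\langle\zeta_n-\zeta_m,x_{n+1}-x_{m+1}\rangle=\varrho_{n+1}\varrho_{m+1}(\operatorname{sech}\tau)\,y\,\big(R_n(y)-R_m(-y)\big)\ge0.$$
Thus $\{(0,0)\}\cup\{(x_{n+1},\zeta_n):n\ge1\}$ is monotone. For any maximal monotone extension $A$, the sequence $\{x_n\}$ satisfies (5.2).

*Step 4: growth.* By (5.6),
$$g_n=b_n\hat h_n^2-(1+b_n)h_n^2=\theta_nh_{n-1}^2+2\theta_nh_nh_{n-1}-h_n^2+O(\mu_n^4).$$
Put $L_n=1-\omega_n-h_n^2/2$, so that $L_0=0$. The equality in (5.7) gives
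$$L_n=\theta_nL_{n-1}+\tfrac12g_n+O(\mu_n^4).$$
By (5.8) and induction, $L_n\ge g_n/4$ for small $\eta$. Decreasing $\eta$ once more if necessary,
$$\log\frac{\varrho_{n+1}}{\varrho_n}=L_n+O(\mu_n^4)\ge\frac{g_n}8\ge\frac{\eta^2\varepsilon_n^2}4.$$
Hence $\|x_n\|=\varrho_n\to\infty$. □

## 6. Examples

**Example 6.1.** Let $\theta_n=\frac13+cn^{-\rho}$ with $0<c<\frac23$ and $\rho\ge0$. By Theorem 5.5, (5.2) converges weakly for every maximal monotone operator with a zero and all starting points if and only if $\rho>\frac12$.

**Example 6.2.** Let $\alpha_n=\frac12$, and let $\theta_n=\delta_n$ alternate between $\theta',\theta''\in[0,1)$. Condition (5.1) reads $s_1+s_2\le1$, and
$$s_1+s_2=\frac{\theta'+\theta''+2\theta'\theta''}{1-\theta'\theta''}.$$
So the parameters are admissible if and only if
$$(1+3\theta')(1+3\theta'')\le4.$$
The diagonal $\theta'=\theta''$ gives the constant $\frac13$ of [1]. The axis $\theta''=0$ allows every $\theta'<1$, in agreement with the results on alternated inertia in [12, 17].

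**Example 6.3.** Let $\delta_n=0$. By Corollary 5.3, the constant choices $(\alpha_n,\theta_n)=(\frac34,0)$ and $(\alpha_n,\theta_n)=(\frac14,1)$ are both admissible. Use the first for odd $n$ and the second for even $n$. Then (B1)–(B3) hold, and for every even $n$,
$$J_{nn}=\frac54\cdot\frac13-\frac12=-\frac1{12}.$$
Condition (v) of Theorem 4.4 fails. Thus alternating two admissible methods can produce unbounded iterates, and admissibility cannot be decided one step at a time.

## 7. Conclusions

Under (B1)–(B3), the double inertial Krasnosel'skii–Mann iteration converges weakly for all quasi-nonexpansive mappings $T$ with $I-T$ demiclosed at zero exactly when its Jacobi matrix is positive semidefinite up to a square-summable diagonal. The criterion removes the monotonicity hypotheses of [19] and reduces to a finite matrix test for periodic parameters. Its square-summable tolerance is sharp even for the inertial proximal algorithm with a single maximal monotone operator. We have not characterized the arbitrary parameter sequences that work for every single nonexpansive mapping, and we have not treated the regimes $\alpha_n\to0$ and $a_n\to1$.

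## References

[1] F. Alvarez, H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., **9** (2001), 3–11.

[2] H. Attouch, A. Cabot, *Convergence of a relaxed inertial proximal algorithm for maximally monotone operators*, Math. Program., **184** (2020), 243–287.

[3] H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, Cham, (2017).

[4] R. I. Boţ, E. R. Csetnek, C. Hendrich, *Inertial Douglas–Rachford splitting for monotone inclusion problems*, Appl. Math. Comput., **256** (2015), 472–487.

[5] J. C. Butcher, *The equivalence of algebraic stability and AN-stability*, BIT, **27** (1987), 510–533.

[6] P. L. Combettes, L. E. Glaudin, *Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods*, SIAM J. Optim., **27** (2017), 2356–2380.

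[7] D. Cortild, J. Peypouquet, *Krasnoselskii–Mann iterations: inertia, perturbations and approximation*, arXiv:2401.16870.

[8] G. Dahlquist, *G-stability is equivalent to A-stability*, BIT, **18** (1978), 384–401.

[9] Q.-L. Dong, Y. J. Cho, T. M. Rassias, *General inertial Mann algorithms and their convergence analysis for nonexpansive mappings*, In: Applications of Nonlinear Analysis, Springer, Cham, (2018), 175–191.

[10] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22** (1975), 81–86.

[11] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57** (2004), 35–61.

[12] F. Iutzeler, J. M. Hendrickx, *A generic online acceleration scheme for optimization algorithms via relaxation and inertia*, Optim. Methods Softw., **34** (2019), 383–405.

[13] O. S. Iyiola, C. D. Enyi, Y. Shehu, *Reflected three-operator splitting method for monotone inclusion problem*, Optim. Methods Softw., **37** (2022), 1527–1565.

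[14] C. Izuchukwu, Y. Shehu, *Inertial reflected Krasnosel'skiĭ–Mann iteration with applications to monotone inclusion problems*, Optimization, **74** (2025), 683–707.

[15] P.-E. Maingé, *Convergence theorems for inertial KM-type algorithms*, J. Comput. Appl. Math., **219** (2008), 223–236.

[16] J. J. Maulén, I. Fierro, J. Peypouquet, *Inertial Krasnoselskii–Mann iterations*, arXiv:2210.03791.

[17] Z. Mu, Y. Peng, *A note on the inertial proximal point method*, Stat. Optim. Inf. Comput., **3** (2015), 241–248.

[18] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591–597.

[19] P. Sunthrayuth, K. Muangchoo, W. Nithiarayaphaks, I. Siramaneerat, *Fixed point iterative algorithm with double inertial steps for solving data classification problems*, J. Math. Computer Sci., **41** (2026), 58–81.

[20] J. C. Willems, *Dissipative dynamical systems, Part I: General theory*, Arch. Rational Mech. Anal., **45** (1972), 321–351.

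[21] T. Yang, T. Jiang, Y. Chi, A. Cutkosky, L. Xiao, *Stochastic inertial Krasnosel'skii–Mann iteration achieves near-optimal sample complexity*, arXiv:2609.28543.
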